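\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Necessary and sufficient conditions for stable average sampling of band-limited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the systems of local averages from which functions band-limited to an interval can be stably reconstructed. The averaging windows are real measures with uniformly bounded width and total variation and with relatively separated centers. They may overlap, and they may change from one sample to the next. The criterion consists of a condition on weak limits of the system and a scalar Nehari condition. At the Nyquist rate it yields an extension of Pavlov's theorem. For non-overlapping probability windows that do not concentrate at the ends of their cells, the averages form a Riesz basis exactly when they annihilate the generating function of a complete interpolating sequence with one point in each cell. This sequence is unique and is the limit of an explicit iteration.
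\end{abstract}

\begin{keyword}
average sampling \sep frame \sep Riesz basis \sep Muckenhoupt condition \sep wide sense stationary stochastic process
\MSC[2020] 42C15 \sep 94A20 \sep 30D15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $PW_\pi$ be the Paley-Wiener space of square integrable functions with spectrum in $[-\pi,\pi]$. By the Whittaker-Shannon-Kotel'nikov theorem, the samples at the integers determine each $f\in PW_\pi$ in a stable way, through
\[
 f(t)=\sum_{n\in\Z}f(n)\sinc(t-n),\qquad \sinc t:=\frac{\sin\pi t}{\pi t}.
\]
For irregular sampling points the stability problem has been completely solved. Pavlov \cite{Pav} settled the case without redundancy: the points must be separated, and the entire function vanishing at them must have type $\pi$ and satisfy a Muckenhoupt condition (see also \cite{HNP,LS,AN}). Ortega-Cerd\`a and Seip \cite{OS} settled the redundant case.

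A measuring device returns local averages $\langle f,u_n\rangle$ rather than values of $f$. Stable reconstruction then means that the orthogonal projections $\cP u_n$ of the windows onto $PW_\pi$ form a frame, and this gives an average sampling expansion (ASE)
\[
 f(t)=\sum_n\langle f,u_n\rangle s_n(t),\qquad f\in PW_\pi .
\]
Gr\"ochenig \cite{Gro} obtained such an expansion for probability densities $u_n$ supported in $[t_n-\delta/2,t_n+\delta/2]$ when $0<t_{n+1}-t_n\le\delta<1/(\sqrt2\pi)$. Extensions followed in \cite{FG,Ald}, and Sun and Zhou \cite{SZ1,SZ2} found optimal bounds on the lengths of the supports. Song et al.\ \cite{Song} carried the oversampled ASE over to stationary processes. Fa\"y and Kang \cite{FK} studied such processes at the Nyquist rate as well. There $\supp u_n\subset[n-a,n+b]$, and stability comes from the condition
\begin{equation}\label{eq:FK}
 \sqrt{\max\{a,b\}(a+b)}<1/\pi
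\end{equation}
of Kang and Kwon \cite{KK}.

These conditions are sufficient but not necessary. When $u_n=u(\cdot-n)$, the Fourier transform shows that the exact condition is $\hat u\ne0$ on $[-\pi,\pi]$, however wide $u$ may be (see \cite[Section 5]{FK}). To our knowledge, no exact condition has been given for windows that vary freely with $n$. The theory for points does not carry over directly, because it rests on division. If $f$ vanishes at the sampling points and at one more point $\zeta$, then $f(z)/(z-\zeta)$ vanishes at the sampling points too. For averages this is false.

In this paper we find the exact conditions. The windows are real measures with uniformly bounded width and total variation and with relatively separated centers. The main objects are the \emph{null functions}: the entire functions $g$ of exponential type at most $\pi$, with $g/(t+i)\in L^2(\R)$, all of whose averages vanish. We prove the following.
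\begin{itemize}
\item The averages form a frame if and only if two conditions hold (Theorem \ref{thm:frame}). First, for some $h>0$, the null functions of all weak limits of translates of the system are uniformly controlled by their value at $ih$. Second, a scalar function built from the ratios $g(-ih)/g(ih)$ has distance less than one from $H^\infty$.
\item They form a Riesz basis if and only if they have a null function satisfying Pavlov's conditions, no weak limit has two independent null functions, and there is no $\ell^2$ relation among them (Theorem \ref{thm:riesz}).
\item Suppose that the windows are probability measures on consecutive cells and do not concentrate at the ends of the cells. Then the weak limits and the $\ell^2$ relations drop out. The averages form a Riesz basis if and only if they annihilate the generating function of a complete interpolating sequence with one point in each cell (Theorem \ref{thm:cells}). Under a necessary regularity condition on the cells there is exactly one candidate for this sequence, and an iteration computes it (Theorem \ref{thm:nodes}).
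\end{itemize}
The last result reduces average sampling at the Nyquist rate by such windows to point sampling. It applies in the setting of \cite{FK} whenever $a+b<1$, whereas \eqref{eq:FK} forces $a+b<\sqrt2/\pi$. It also applies to means over adjacent intervals with lengths bounded above and below, as in time encoding \cite{LT}.

Weak limits were introduced into sampling theory by Beurling \cite{Beu}; see \cite{GRS,RRS} for later developments. The use of the distance to $H^\infty$ for systems of exponentials goes back to \cite{HNP}. Our test functions for the Muckenhoupt condition are modelled on \cite{HMW,LS}, and the treatment of off-diagonal decay in Lemma \ref{lem:K} follows Brandenburg \cite{Bra} and Jaffard \cite{Jaf}. What makes these tools applicable is that division by $z-\zeta$ preserves a vanishing average up to a relative error inversely proportional to the distance from $\zeta$ to the window.

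Section \ref{sec:not} fixes the notation and states the classical results that we use. Section \ref{sec:over} characterizes frames, and Section \ref{sec:nyq} Riesz bases. Section \ref{sec:cells} treats non-overlapping windows. Section \ref{sec:err} records what the criterion means for stationary processes.

\section{Notations and definitions}\label{sec:not}

We write $\hat f(\xi)=\int f(t)e^{-it\xi}dt$ and $\jb{x}=(1+x^2)^{1/2}$. The norm of $L^2(\R)$ or $\ell^2$ is $\|\cdot\|$, and $H^p$ is the Hardy space of the upper half-plane. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided inequalities up to positive constants. A family of real numbers is \emph{relatively separated} if the number of its members in a unit interval is uniformly bounded. An entire function is \emph{real} if it is real on $\R$. Zeros are counted with multiplicity.

Let $\cE$ be the space of entire functions $g$ of exponential type at most $\pi$ with $\|g\|_\cE^2:=\int|g(t)|^2\jb{t}^{-2}dt<\infty$, and put
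\[
 w_g(x):=\|g(\cdot+x)\|_\cE^2=\int|g(t)|^2\jb{t-x}^{-2}dt .
\]
If $g\in\cE$ and $\zeta\in\mathbb C$, then $(g(z)-g(\zeta))/(z-\zeta)\in PW_\pi$. Thus $g$ has spectrum in $[-\pi,\pi]$, and $g(z)=\int g(t)\psi(z-t)dt$ whenever $\hat\psi\in C_c^\infty$ equals $1$ near $[-\pi,\pi]$. It follows that complex translations are bounded on $\cE$ and that
\begin{equation}\label{eq:sup}
 \sup_{|z-x|\le R}|g(z)|^2\le C_R\,w_g(x).
\end{equation}
In particular, a bounded sequence in $\cE$ has a subsequence converging locally uniformly to an element of $\cE$. Directly from the definition,
\begin{equation}\label{eq:w}
 w_g(x)\le2\jb{x-x'}^2w_g(x'),\qquad \int w_g(t)\jb{t-x}^{-2}dt\le2\pi w_g(x).
\end{equation}
Hence, for a relatively separated family $\{t_n\}$ and $f\in PW_\pi$,
\begin{equation}\label{eq:sum}
 \sum_nw_g(t_n)\jb{t_n-x}^{-2}\lesssim w_g(x),\qquad \sum_nw_f(t_n)\lesssim\|f\|^2 .
\end{equation}
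If $\{y_k\}$ is also relatively separated, the Cauchy-Schwarz inequality and \eqref{eq:sum} give
\begin{equation}\label{eq:schur}
 \sum_nw_g(t_n)\Big(\sum_k\frac{|c_k|}{\jb{t_n-y_k}^2}\Big)^2\lesssim\sum_kw_g(y_k)|c_k|^2 .
\end{equation}

A \emph{local system} is a countable family $\mu=\{\mu_n\}$ of real Borel measures with centers $t_n\in\R$ such that, for some $L\ge1$,
\begin{itemize}
\item $\supp\mu_n\subset[t_n-L,t_n+L]$ and $\mu_n$ has total variation at most $L$;
\item every open unit interval contains at most $L$ centers, counted with repetition.
\end{itemize}
We put $\mu_n(f)=\int f\,d\mu_n$ and $Tf=\{\mu_n(f)\}$. On $PW_\pi$ we have $\mu_n(f)=\langle f,\cP\mu_n\rangle$, where $\cP\mu_n=\sinc*\mu_n$. By \eqref{eq:sup} and \eqref{eq:sum}, $T:PW_\pi\to\ell^2$ is bounded. We call $\mu$ a \emph{frame} with lower bound $A>0$ if $\|Tf\|^2\ge A\|f\|^2$ on $PW_\pi$, and a \emph{Riesz basis} if moreover $T$ is onto. These are the usual notions for $\{\cP\mu_n\}$. The space of \emph{null functions} is
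\[
 \cN(\mu):=\{g\in\cE:\ \mu_n(g)=0\text{ for all }n\}.
\]
It is invariant under $g(z)\mapsto\overline{g(\bar z)}$, so it is spanned by real functions.

To define weak limits, let $\mathcal M$ be the weak* compact set of real measures on $[-L,L]$ of total variation at most $L$. Identify $\mu$ with the counting measure of the pairs $(t_n,\mu_n(\cdot+t_n))$ in $\R\times\mathcal M$. In the vague topology, the local systems with a given $L$ form a compact metrizable space. If $\omega^j\to\omega$ in this space and continuous functions $g_j$ converge to $g$ locally uniformly on $\R$, then
\begin{equation}\label{eq:conv}
 \sum_n\phi(t_n^j)|\omega^j_n(g_j)|^2\to\sum_n\phi(t_n)|\omega_n(g)|^2,\qquad\phi\in C_c(\R),
\end{equation}
where $t_n^j$ and $t_n$ are the centers of $\omega^j$ and $\omega$. Let $\tau_x\mu$ be the system $\mu$ moved by $-x$, so that $(\tau_x\mu)_n(g(\cdot+x))=\mu_n(g)$. This action of $\R$ is jointly continuous. The \emph{hull} $\Omega$ of $\mu$ is the closure of $\{\tau_x\mu:x\in\R\}$. If $\mu$ is a frame with lower bound $A$, then so is every $\omega\in\Omega$. Indeed, for a fixed $f\in PW_\pi$ the sum of $|\omega_n(f)|^2$ over distant centers is small uniformly in $\omega$, and \eqref{eq:conv} applies.

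A weight $v$ belongs to the Muckenhoupt class $A_2$ if $\int_Iv\int_Iv^{-1}\lesssim|I|^2$ for all intervals $I$. A real $G\in\cE$ is a \emph{Pavlov function} (of height $h>0$) if it has exponential type exactly $\pi$, has no zeros in $\Im z\ge h$, and $|G(\cdot+ih)|^2\in A_2$. A real sequence $\{\lambda_n\}$ is \emph{complete interpolating} if $f\mapsto\{f(\lambda_n)\}$ is an isomorphism of $PW_\pi$ onto $\ell^2$.

\begin{proposition}[Pavlov \cite{Pav}; see \cite{HNP,LS}]\label{prop:pav}
A real sequence $\{\lambda_n\}$ is complete interpolating if and only if $\inf_{n\ne k}|\lambda_n-\lambda_k|>0$ and it is the zero sequence of a Pavlov function. Up to a constant factor, this function is the generating function $\lim_{R\to\infty}\prod_{|\lambda_n|<R}(1-z/\lambda_n)$, where the factor is $z$ if $\lambda_n=0$.
\end{proposition}

\begin{lemma}\label{lem:HS}
Let $G$ be a Pavlov function of height $h$, and let $W(z)=e^{i\pi z}G(z+ih)$. There are $\gamma<\pi/2$ and $\Psi$ with $\Psi,1/\Psi\in H^\infty$ such that $|\arg(\Psi W^2)|\le\gamma$ in the upper half-plane. Moreover, $1/((z+i)W)\in H^2$ and
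\begin{equation}\label{eq:pavlow}
 w_G(x)\lesssim|G(x+i(h+1))|^2,\qquad x\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The function $W$ is entire, has no zeros in $\Im z\ge0$, and $W/(z+i)\in H^2$. Its inner factor is therefore $e^{icz}$ with $c\geq0$. The type of a real function in $\cE$ is attained along the positive imaginary axis \cite{Lev}, so $c=0$ and $W$ is outer. By the Helson-Szeg\H{o} and Hunt-Muckenhoupt-Wheeden theorems \cite[Chapters IV and VI]{Gar}, an $A_2$ weight has the form $e^{u+\tilde v}$, where $u,v$ are real and bounded, $\|v\|_\infty<\pi/2$, and the tilde denotes conjugation. Applied to $|W|^2$, this gives the first assertion, with $\Psi$ a unimodular multiple of $e^{-u-i\tilde u}$.

Consequently $|W|^{\pm2}$ is comparable to the positive harmonic function $\Re[(\Psi W^2)^{\pm1}]$. So $|W|^{-2}$ has a harmonic majorant, which means that $1/((z+i)W)\in H^2$. Also, the Poisson integral of $|W|^2$ at $x+i$ is $\lesssim|W(x+i)|^2$. This is \eqref{eq:pavlow}, because translation by $-ih$ is bounded on $\cE$.
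\end{proof}

\section{Oversampled local averages}\label{sec:over}

In this section any amount of redundancy is allowed. The first lemma selects the places at which weak limits will be taken.

\begin{lemma}\label{lem:loc}
Let $p_j\ge0$ be continuous with $\inf_j\int p_j>0$. Let $m_j,e_j$ be positive measures with $\sup_jm_j(\R)<\infty$ and $e_j(\R)\to0$. Then there are $x_j\in\R$ with $p_j(x_j)>0$ and
\[
 \int\jb{t-x_j}^{-2}dm_j(t)=O(p_j(x_j)),\qquad\int\jb{t-x_j}^{-2}de_j(t)=o(p_j(x_j)).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon_j=e_j(\R)+1/j$ and $F_j(x)=\int\jb{t-x}^{-2}d(m_j+e_j/\varepsilon_j)(t)$. The integrals $\int F_j$ are bounded, so $\int F_j<C\int p_j$ with $C$ independent of $j$. Choose $x_j$ with $F_j(x_j)<Cp_j(x_j)$.
\end{proof}

Next we measure how far division is from preserving null functions. Let $G\in\cN(\mu)$, and let $\zeta$ be a zero of $G$ in a fixed horizontal strip. Then
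\[
 \Big|\mu_n\Big(\frac{G(t)}{t-\zeta}\Big)\Big|\lesssim\frac{w_G(t_n)^{1/2}}{\jb{t_n-\Re\zeta}^2}.
\]
For $|t_n-\Re\zeta|\ge2L$ this follows from \eqref{eq:sup} after subtracting $\mu_n(G)/(t_n-\zeta)=0$. For the other $n$ it follows from \eqref{eq:sup} and the maximum principle. Therefore, if $\zeta_k$ are zeros in such a strip with relatively separated real parts, \eqref{eq:schur} gives for finite sums
\begin{equation}\label{eq:bessel}
 \Big\|T\Big(\sum_k\frac{c_kG}{z-\zeta_k}\Big)\Big\|^2\lesssim\sum_k|c_k|^2w_G(\Re\zeta_k).
\end{equation}

\begin{lemma}\label{lem:null}
Let the local system $\mu$ be a frame with lower bound $A$. There are $h_0$ and $C$, depending only on $A$ and $L$, such that
\begin{equation}\label{eq:low}
 w_g(x)\le Cye^{-2\pi y}|g(x+iy)|^2,\qquad g\in\cN(\mu),\ x\in\R,\ y\ge h_0 .
\end{equation}
If $\cN(\mu)\ne\{0\}$, then it is spanned by one function, which is a Pavlov function of every height $h\ge h_0$.
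\end{lemma}

\begin{proof}
Let $z=x+iy$ with $y\ge1$, and put
\[
 u(t)=\frac{g(t)}{t-z},\qquad v(t)=\frac{g(z)e^{-i\pi(t-z)}}{t-z},\qquad f=u-v\in PW_\pi .
\]
Then $\|v\|^2=\pi y^{-1}e^{-2\pi y}|g(z)|^2$. Write $[F]^2=\sum_n\sup_{|t-t_n|\le L}|F(t)|^2$, with $t$ real. We have $[f]\lesssim\|f\|$ by \eqref{eq:sup} and \eqref{eq:sum}, and $[v]\lesssim\|v\|$ by inspection. Since $\mu_n(g)=0$,
\[
 \mu_n(u)=\mu_n\Big(u(t)\,\frac{t_n-t}{t_n-z}\Big),
\]
so $\|Tu\|\le L^2y^{-1}[u]$. Hence
\[
 \sqrt A\,\|f\|\le\|Tu\|+\|Tv\|\lesssim y^{-1}\|f\|+\|v\| .
\]
For $y\ge h_0(A,L)$ this gives $\|f\|\lesssim\|v\|$, and so $\|u\|\lesssim\|v\|$. As $|t-z|\le y\jb{t-x}$, we have $w_g(x)\le y^2\|u\|^2$, and \eqref{eq:low} follows.

By \eqref{eq:low}, a null function vanishing at $ih_0$ is zero. So if $\cN(\mu)\ne\{0\}$, it is spanned by a real $G$. Fix $h\ge h_0$ and put $w=w_G$. By \eqref{eq:low} and \eqref{eq:sup}, $G$ has type exactly $\pi$, its zeros lie in $|\Im z|<h_0$, and $w(x)\asymp|G(x+ih)|^2$. It remains to prove that $w\in A_2$.

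There is $R$ such that each $m\in\Z$ lies within distance $R$ of a zero $\zeta_m$ of $G$. Otherwise, by Hurwitz's theorem, some limit of the functions $G(\cdot+m)/w(m)^{1/2}$ would have no zeros; it is not identically zero, by \eqref{eq:low}. Such a limit has the form $ce^{az}$ with $a$ real. It is then bounded on the imaginary axis, contrary to \eqref{eq:low}.

Let $I$ be an interval of length $\ell\ge2(R+h+1)$, and let $I'=I\pm2\ell$. Put
\[
 r(z)=\sum_{m\in I\cap\Z}\frac1{w(m)(z-\zeta_m)},\qquad \sigma=\sum_{m\in I\cap\Z}\frac1{w(m)}\asymp\int_Iw^{-1}.
\]
For $x\in I'$ the real parts of the terms of $r(x+ih)$ have the same sign, and $|r(x+ih)|\gtrsim\sigma/\ell$. Since $Gr\in PW_\pi$, the frame inequality and \eqref{eq:bessel} give
\[
 \frac{\sigma^2}{\ell^2}\int_{I'}w\lesssim\|(Gr)(\cdot+ih)\|^2\lesssim\|Gr\|^2\lesssim\|T(Gr)\|^2\lesssim\sigma .
\]
Thus $\int_{I'}w\int_Iw^{-1}\lesssim\ell^2$. Multiply this by the same inequality with $I$ and $I'$ exchanged, and use $\int_{I'}w\int_{I'}w^{-1}\ge\ell^2$. We obtain $\int_Iw\int_Iw^{-1}\lesssim\ell^2$. For shorter intervals this follows from \eqref{eq:w}.
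\end{proof}

We can now formulate the criterion. Given $h>0$, the first condition is that for some $C_0$
\begin{equation}\label{C1}
 \|g\|_\cE\le C_0|g(ih)|\qquad\text{for all }\omega\in\Omega\text{ and }g\in\cN(\omega).\tag{C1}
\end{equation}
Assume \eqref{C1}, and let $\Omega_0=\{\omega\in\Omega:\cN(\omega)\ne\{0\}\}$. This set is invariant under translations. For $\omega\in\Omega_0$ the space $\cN(\omega)$ is spanned by a real function $G_\omega$ with $|G_\omega(ih)|=1$, and we define the unimodular number
\[
 \theta(\omega):=G_\omega(-ih)/G_\omega(ih).
\]
If $\omega^j\in\Omega_0$ and $\omega^j\to\omega$, then by \eqref{C1} and \eqref{eq:conv} a subsequence of $G_{\omega^j}$ converges to a real null function of $\omega$ with modulus $1$ at $ih$. Hence $\Omega_0$ is closed and $\theta$ is continuous.

A \emph{symbol} of height $h$ is a continuous function $\rho$ on $\Omega$ with $\rho=\theta$ on $\Omega_0$ and $|\rho|<1$ elsewhere. Symbols exist: extend $\theta$ by Tietze's theorem with values in the closed unit disc, and divide by $1+\dist(\cdot,\Omega_0)$. If $\Omega_0$ is empty, take $\rho=0$. We write $\rho_\omega(x)=\rho(\tau_x\omega)$, so that
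\begin{equation}\label{eq:rho}
 \rho_\omega(x)=G_\omega(x-ih)/G_\omega(x+ih),\qquad\omega\in\Omega_0 .
\end{equation}
The second condition is
\begin{equation}\label{C2}
 \dist_{L^\infty(\R)}\big(e^{-2\pi ix}\rho_\mu(x),\,H^\infty\big)<1.\tag{C2}
\end{equation}

\begin{theorem}\label{thm:frame}
A local system $\mu$ is a frame if and only if, for some $h>0$, \eqref{C1} holds and some symbol of height $h$ satisfies \eqref{C2}. In that case, for all sufficiently large $h$, \eqref{C1} holds and every symbol of height $h$ satisfies \eqref{C2}.
\end{theorem}

\begin{proof}
Suppose that \eqref{C1} holds and $\rho$ is a symbol. Let $d\le1$ be the distance in \eqref{C2}. Call a pair $a,b\in L^2(\R)$ \emph{admissible} if $a$ has spectrum in $[-\pi,\infty)$ and $b$ has spectrum in $(-\infty,\pi]$, that is, if $e^{i\pi x}a$ and $e^{i\pi x}\bar b$ belong to $H^2$. By Nehari's theorem, that is, by the duality $(H^1)^*=L^\infty/H^\infty$ and factorization in $H^1$ \cite{Gar},
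\begin{equation}\label{eq:nehari}
 d=\sup\Big\{\Big|\int\rho_\mu a\bar b\Big|:\ (a,b)\text{ admissible},\ \|a\|=\|b\|=1\Big\}.
\end{equation}
To an admissible pair we attach the function
\begin{equation}\label{eq:q}
 q=|a|^2+|b|^2-2\Re(\rho_\mu a\bar b)=|b-\rho_\mu a|^2+(1-|\rho_\mu|^2)|a|^2 .
\end{equation}

\emph{Sufficiency.} Let $d<1$, and suppose that $f_j\in PW_\pi$, $\|f_j\|=1$ and $Tf_j\to0$. The pair $a_j=f_j(\cdot+ih)$, $b_j=f_j(\cdot-ih)$ is admissible, and $\|a_j\|^2+\|b_j\|^2\ge2$ by Plancherel's theorem. Hence $\int q_j\ge2(1-d)$. Apply Lemma \ref{lem:loc} with
\[
 p_j=q_j,\qquad m_j=|f_j|^2dt,\qquad e_j=\sum_n|\mu_n(f_j)|^2\delta_{t_n}.
\]
The functions $f_j(\cdot+x_j)/q_j(x_j)^{1/2}$ are bounded in $\cE$. Along a subsequence they converge locally uniformly to some $g\in\cE$, and $\tau_{x_j}\mu\to\omega$. By \eqref{eq:conv}, $g\in\cN(\omega)$. By the normalization,
\[
 |g(-ih)-\rho(\omega)g(ih)|^2+(1-|\rho(\omega)|^2)|g(ih)|^2=1 .
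\]
In particular $g\ne0$. But then $\omega\in\Omega_0$ and $\rho(\omega)=g(-ih)/g(ih)$ is unimodular, so the left side is zero. This contradiction shows that $\mu$ is a frame.

\emph{Necessity.} Let $\mu$ be a frame. Lemma \ref{lem:null} applies to all $\omega\in\Omega$ with the same constants. Fix $h\ge h_0$. Then \eqref{C1} holds, and each $G_\omega$ is a Pavlov function of height $h$. Let $\rho$ be any symbol, and suppose that $d=1$. There are admissible pairs $(a_j,b_j)$ of unit vectors with
\begin{equation}\label{eq:extremal}
 \int\rho_\mu a_j\bar b_j\to1,\qquad\text{and hence}\qquad\int q_j\to0 .
\end{equation}
Take $\chi\in C_c^\infty$ supported in $[-5,1]$ with $\chi(\xi)+\chi(-\xi)=1$ on $[-4,4]$. Define $k_1,k_2$ by $\hat k_1(\xi)=e^{h\xi}\chi(\xi)$ and $\hat k_2(\xi)=e^{-h\xi}\chi(-\xi)$. Then
\[
 f_j:=k_1*a_j+k_2*b_j\in PW_\pi ,
\]
and
\begin{equation}\label{eq:repro}
 k_1*g(\cdot+ih)+k_2*g(\cdot-ih)=g,\qquad g\in\cE .
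\end{equation}

\emph{Step 1: local limits.} Suppose that Lemma \ref{lem:loc} is applied, along a subsequence, with $m_j=(|a_j|^2+|b_j|^2)dt$, some $e_j\ge q_j\,dt$, and some $p_j$. Write $F_j^\sharp=F_j(\cdot+x_j)/p_j(x_j)^{1/2}$. We claim that, along a further subsequence, $\tau_{x_j}\mu\to\omega$ and there is $g\in\cN(\omega)$ such that
\begin{equation}\label{eq:claim}
 \begin{aligned}
 a_j^\sharp&\to g(\cdot+ih)&&\text{weakly in }L^2(\jb{t}^{-2}dt),\\
 f_j^\sharp&\to g&&\text{locally uniformly on }\R .
 \end{aligned}
\end{equation}
We may assume that $\tau_{x_j}\mu\to\omega$ and that $a_j^\sharp,b_j^\sharp$ have weak limits $a,b$. Then $f_j^\sharp\to k_1*a+k_2*b$ locally uniformly, and both $e^{i\pi x}a/(x+i)$ and $e^{i\pi x}\bar b/(x+i)$ lie in $H^2$. Since $\rho_\mu(\cdot+x_j)\to\rho_\omega$ locally uniformly, \eqref{eq:q} and the choice of $x_j$ give
\[
 b=\rho_\omega a,\qquad(1-|\rho_\omega|^2)|a|^2=0\qquad\text{a.e.}
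\]
If $a=0$, take $g=0$. Otherwise $a\ne0$ almost everywhere, so $|\rho_\omega|\equiv1$ and $\omega\in\Omega_0$. By \eqref{eq:rho},
\[
 F(x):=\frac{a(x)}{G_\omega(x+ih)}=\frac{b(x)}{G_\omega(x-ih)}.
\]
By Lemma \ref{lem:HS}, $F/(x+i)^2$ and $\bar F/(x+i)^2$ both belong to $H^1$. After the Cayley transform this says that $F$ and $\bar F$ belong to $H^1$ of the disc. So $F$ is a constant $c$. By \eqref{eq:repro}, the claim holds with $g=cG_\omega$.

\emph{Step 2: $\|f_j\|\to0$.} Since $\mu$ is a frame, it suffices to show that $Tf_j\to0$. If this fails, use Step 1 with $e_j=q_j\,dt$ and $p_j(x)=\sum_n\phi(t_n-x)|\mu_n(f_j)|^2$, where $0\le\phi\in C_c(\R)$ and $\int\phi=1$. The sum in \eqref{eq:conv} formed with $\tau_{x_j}\mu$ and $f_j^\sharp$ equals $1$. Its limit is $0$ because $g\in\cN(\omega)$, a contradiction.

\emph{Step 3: $\|k*a_j\|\to0$ for every Schwartz function $k$.} If this fails, use Step 1 with $p_j=|k*a_j|^2$ and $e_j=(q_j+|f_j|^2)dt$, which Step 2 allows. Then $f_j^\sharp\to0$ locally in $L^2$, so $g=0$. By \eqref{eq:claim}, $k*a_j^\sharp(0)\to0$, whereas $|k*a_j^\sharp(0)|=1$.

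\emph{Step 4: conclusion.} The function $\rho_\mu$ is uniformly continuous, since $\Omega$ is compact. Convolving it with a Fej\'er kernel, we get a bounded $\rho'$ with spectrum in some interval $[-R,R]$ and $\|\rho_\mu-\rho'\|_\infty\le1/2$. Choose a Schwartz function $k$ with $\hat k=1$ on $[-\pi,R+\pi+1]$. The integrable function $(a_j-k*a_j)\bar b_j$ has spectrum in $[R+1,\infty)$, so its integral against $\rho'$ vanishes. By Step 3, $\limsup_j|\int\rho_\mu a_j\bar b_j|\le1/2$. This contradicts \eqref{eq:extremal}, so $d<1$.
\end{proof}

If no weak limit has a nonzero null function, both conditions hold trivially. By Jensen's formula this is the case for separated point samples of lower uniform density greater than one. At the critical density, \eqref{C2} does not follow from \eqref{C1}. For example, take the point samples at $0$ and $\pm(n+\frac14)$, $n\ge1$. Their null functions are the multiples of $G(z)=z/(\Gamma(\frac54+z)\Gamma(\frac54-z))$, and $w_G(x)\asymp|G(x+i)|^2\asymp\jb{x}^{-1}$. The limits at infinity are translates of $\Z$. So \eqref{C1} holds, but $w_G\notin A_2$ and the system is not a frame.

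\section{Local averages taken at the Nyquist rate}\label{sec:nyq}

We turn to systems without redundancy. Such a system has a null function of its own, which takes over the role of the generating function.

\begin{theorem}\label{thm:riesz}
For a local system $\mu$ with hull $\Omega$, consider the conditions
\begin{itemize}
\item[\textnormal{(i)}] $\cN(\mu)$ contains a Pavlov function;
\item[\textnormal{(ii)}] $\dim\cN(\omega)\le1$ for every $\omega\in\Omega$;
\item[\textnormal{(iii)}] if $c\in\ell^2$ and $\sum_nc_n\cP\mu_n=0$, then $c=0$.
\end{itemize}
Then $\mu$ is a frame with $\cN(\mu)\ne\{0\}$ if and only if \textnormal{(i)} and \textnormal{(ii)} hold. It is a Riesz basis if and only if \textnormal{(i)}, \textnormal{(ii)} and \textnormal{(iii)} hold.
\end{theorem}

\begin{proof}
A frame with a nonzero null function satisfies (i) and (ii), by Lemma \ref{lem:null} applied to each $\omega\in\Omega$.

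Conversely, assume (i) and (ii), and let $G\in\cN(\mu)$ be a Pavlov function of height $h$. Put $h'=h+1$. By \eqref{eq:pavlow}, the functions $G(\cdot+x)/|G(x+ih')|$ are bounded in $\cE$, say by $C_0$. Passing to limits, we see that every $\omega\in\Omega$ has a null function $g$ with $|g(ih')|=1$ and $\|g\|_\cE\le C_0$. By (ii), \eqref{C1} holds at height $h'$, and $\Omega_0=\Omega$.

Let $W,\Psi,\gamma$ be as in Lemma \ref{lem:HS}, and put $W_1=W(\cdot+i)$ and $\Psi_1=\Psi(\cdot+i)$. By \eqref{eq:rho}, $e^{-2\pi ix}\rho_\mu=\overline{W_1}/W_1$. For $\varepsilon>0$,
\[
 \big|\overline{W_1}/W_1-\varepsilon\Psi_1\big|=\big|1-\varepsilon\Psi_1W_1^2/|W_1|^2\big| .
\]
The function $\Psi_1W_1^2/|W_1|^2$ has modulus $\asymp1$ and argument in $[-\gamma,\gamma]$. So for small $\varepsilon$ the supremum of the right side is less than $1$. Thus \eqref{C2} holds, and $\mu$ is a frame by Theorem \ref{thm:frame}.

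A frame is a Riesz basis exactly when (iii) holds. It remains to show that a Riesz basis has a nonzero null function. For $y>0$ define $T_y:PW_\pi\to\ell^2$ by
\[
 (T_yf)_n=\frac{\mu_n((t-iy)f)}{t_n-iy}=\mu_n(f)+\frac{\mu_n((t-t_n)f)}{t_n-iy}.
\]
Then $\|T_y-T\|\lesssim1/y$, so $T_y$ is invertible for large $y$. Solve $(T_yf)_n=-\mu_n(1)/(t_n-iy)$, where the right side is in $\ell^2$. The function $g(z)=1+(z-iy)f(z)$ belongs to $\cN(\mu)$, and $g(iy)=1$.
\end{proof}

For overlapping windows, (ii) cannot be omitted even if the windows are nonnegative. The means over $[n-\frac32,n+\frac32]$ annihilate $\sin\pi t$ and satisfy (i) and (iii). They also annihilate $e^{2\pi it/3}$, so they do not form a frame.

\section{Non-overlapping local averages}\label{sec:cells}

Let $\{x_n:n\in\Z\}$ be increasing, let $J_n=[x_n,x_{n+1}]$ be the \emph{cells}, and put $d_n(t)=\min\{t-x_n,x_{n+1}-t\}$. A \emph{non-overlapping system} is a sequence of probability measures $\mu_n$ on $J_n$ such that, for some $\kappa>0$,
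\begin{equation}\label{eq:nd}
 \sup_n|J_n|<\infty,\qquad\int d_n\,d\mu_n\ge\kappa\quad(n\in\Z).
\end{equation}
Then $|J_n|\ge2\kappa$, and $\mu$ is a local system with centers $x_n$. The second condition in \eqref{eq:nd} holds if the supports stay a fixed distance from the ends of the cells. It also holds if the $\mu_n$ have densities that are bounded in $L^2(\R)$. It excludes $\mu_n=(\delta_n+\delta_{n+1})/2$, for which Theorem \ref{thm:cells} would be false. Since $\mu_n$ gives positive mass to the interior of $J_n$, \emph{a real null function has a zero in the interior of every cell}.

We first study the matrix that will link averages to point samples. Let $\{\nu_n\}$ be a non-overlapping system with barycenters $\lambda_n=\int t\,d\nu_n$. By concavity $d_n(\lambda_n)\ge\kappa$, so $|t-\lambda_k|\asymp|n-k|$ for $t\in J_n$ and $k\ne n$. Put $K_{nn}=0$ and, for $k\neq n$,
\begin{equation}\label{eq:K}
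 K_{nk}:=-\int\frac{t-\lambda_n}{t-\lambda_k}\,d\nu_n(t)=\int\frac{(t-\lambda_n)^2}{(t-\lambda_k)(\lambda_n-\lambda_k)}\,d\nu_n(t).
\end{equation}
The two expressions agree because $\int(t-\lambda_n)d\nu_n=0$. Thus $K_{nk}\ge0$ and $\|K\|_*<\infty$, where $\|M\|_*:=\sup_{n,k}|M_{nk}|\jb{n-k}^2$.

Given points $y_k\in[\lambda_k,x_{k+1}]$, put $E=\bigcup_k[\lambda_k,y_k]$ and
\begin{equation}\label{eq:H}
 H(z):=\exp\int_E\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds=\prod_k\frac{\jb{\lambda_k}}{\jb{y_k}}\,\frac{y_k-z}{\lambda_k-z}.
\end{equation}
The product is meromorphic, it is real on $\R$, and $0\le\arg H\le\pi$ in the upper half-plane. So it has a Herglotz representation \cite{Lev}
\begin{equation}\label{eq:herg}
 H(z)=\alpha+\beta z+\sum_kv_k\Big(\frac1{\lambda_k-z}-\frac{\lambda_k}{1+\lambda_k^2}\Big),
\end{equation}
with $\alpha\in\R$, $\beta\ge0$, $v_k\ge0$ and $\sum_kv_k\jb{k}^{-2}<\infty$. Termwise integration gives
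\begin{equation}\label{eq:id}
 \int(\lambda_n-t)H(t)\,d\nu_n(t)=v_n-(Kv)_n-\beta\int(t-\lambda_n)^2d\nu_n(t).
\end{equation}

\begin{lemma}\label{lem:K}
For every non-overlapping system $\{\nu_n\}$, we have $\sum_{m\ge0}\|K^m\|_*<\infty$.
\end{lemma}

\begin{proof}
Take $y_k=x_{k+1}$, so that every $v_k$ is positive. Separating two factors in \eqref{eq:H}, write
\[
 (\lambda_n-z)H(z)=\frac{(x_{n+1}-z)(z-x_n)}{z-\lambda_{n-1}}\,H_n(z).
\]
The remaining intervals of $E$ form a set $E_n$ at distance at least $\kappa$ from $J_n$. Hence $H_n>0$ on $J_n$, and $|H_n'/H_n|\le\int_{E_n}|s-z|^{-2}ds\le2/\kappa$ whenever $\Re z\in J_n$. Setting $z=\lambda_n$ gives $v_n\asymp H_n(\lambda_n)$. Therefore
\[
 (\lambda_n-t)H(t)\gtrsim v_nd_n(t)\quad(t\in J_n),\qquad|H(\lambda_n+i)|\lesssim v_n .
\]
The first bound, together with \eqref{eq:nd} and \eqref{eq:id}, gives $Kv\le\eta v$ for some $0<\eta<1$. The second, together with \eqref{eq:herg}, gives
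\[
 v_n\jb{\lambda_n-\lambda_k}^{-2}\le\Im H(\lambda_k+i)\lesssim v_k .
\]
Since $K$ has nonnegative entries, $(K^m)_{nk}\le\eta^mv_n/v_k\lesssim\eta^m\jb{n-k}^2$. Taking a weighted geometric mean with the bound that defines $\|K^m\|_*$, we get
\begin{equation}\label{eq:interp}
 (K^m)_{nk}\lesssim\eta^{m/8}\|K^m\|_*^{7/8}\jb{n-k}^{-3/2}.
\end{equation}

The inequality $\jb{n-k}^2\le2\jb{n-j}^2+2\jb{j-k}^2$ shows that
\[
 \|MM'\|_*\le2\|M\|_*\sup_k\sum_j|M'_{jk}|+2\|M'\|_*\sup_n\sum_j|M_{nj}| .
\]
In particular a multiple of $\|\cdot\|_*$ is submultiplicative, so $r=\lim_m\|K^m\|_*^{1/m}$ exists and is finite. With \eqref{eq:interp}, the same inequality gives $\|K^{2m}\|_*\lesssim\eta^{m/8}\|K^m\|_*^{15/8}$. Hence $r^2\le\eta^{1/8}r^{15/8}$, that is, $r\le\eta<1$.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $\mu$ be a non-overlapping system, and let $G\in\cN(\mu)$ be a Pavlov function. Let $S\subset\Z$ be such that, for each $n\in S$, $G$ has exactly one zero $\lambda_n$ in the strip $x_n<\Re z<x_{n+1}$. Put $w_n=w_G(\lambda_n)$. Then $|G'(\lambda_n)|^2\asymp w_n$ for $n\in S$, and the matrix
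\[
 B_{nk}=\mu_n\Big(\frac{G(t)}{t-\lambda_k}\Big),\qquad n,k\in S,
\]
is an isomorphism of $\ell^2(S,w):=\{c:\sum_{k\in S}w_k|c_k|^2<\infty\}$ onto $\ell^2(S)$.
\end{lemma}

\begin{proof}
Each $\lambda_n$ is real, and $G(t)/(t-\lambda_n)$ does not change sign on $J_n$. By \eqref{eq:sup} and the maximum principle, its modulus there is $\lesssim w_n^{1/2}$.

Take any sequence of indices $n\in S$. Along a subsequence, the functions $G(z+\lambda_n)/(zw_n^{1/2})$ converge locally uniformly to an entire function $g$, and $g\not\equiv0$ by \eqref{eq:pavlow}. We may also assume that the intervals $J_n-\lambda_n$ converge to an interval $J$, and that the translated measures $\mu_n$ converge weak*. By \eqref{eq:nd}, the limit measure gives positive mass to the interior of $J$. By Hurwitz's theorem, $g$ has no zeros there. Since the sequence was arbitrary,
\[
 \int d_n(t)\Big|\frac{G(t)}{t-\lambda_n}\Big|\,d\mu_n(t)\gtrsim w_n^{1/2},\qquad n\in S .
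\]
Hence $|B_{nn}|\asymp w_n^{1/2}$, and the probability measures
\begin{equation}\label{eq:nu}
 d\nu_n(t)=\frac{G(t)}{B_{nn}(t-\lambda_n)}\,d\mu_n(t)
\end{equation}
satisfy \eqref{eq:nd} with a new constant. The barycenter of $\nu_n$ is $\lambda_n$, because $\mu_n(G)=0$. Thus $d_n(\lambda_n)\gtrsim1$. In the limit above, $0$ is therefore interior to $J$, and $g(0)\ne0$. This proves that $|G'(\lambda_n)|^2\asymp w_n$.

For $n\notin S$ let $\nu_n$ be the unit mass at the midpoint of $J_n$. Define $K$ by \eqref{eq:K}, and let $K_S$ be its restriction to $S\times S$. Then
\[
 B=\operatorname{diag}(B_{nn})\,(I-K_S).
\]
The entries of $K_S^m$ are dominated by those of $K^m$. By \eqref{eq:schur}, the norm of $K_S^m$ on $\ell^2(S,w)$ is thus $\lesssim\|K^m\|_*$. By Lemma \ref{lem:K}, $I-K_S$ is invertible on this space.
\end{proof}

\begin{theorem}\label{thm:cells}
For a non-overlapping system $\mu$, the following are equivalent.
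\begin{itemize}
\item[\textnormal{(a)}] $\mu$ is a Riesz basis.
\item[\textnormal{(b)}] $\mu$ is a frame and has a nonzero null function.
\item[\textnormal{(c)}] There is a complete interpolating sequence $\{\lambda_n\}$ with $\lambda_n\in J_n$ whose generating function $G$ satisfies $\mu_n(G)=0$ for all $n$.
\end{itemize}
In this case the sequence in \textnormal{(c)} is unique, and $f=\sum_n\mu_n(f)s_n$ for $f\in PW_\pi$, where
\begin{equation}\label{eq:dual}
 s_n(z)=\frac{G(z)}{\mu_n\big(G/(\cdot-\lambda_n)\big)}\sum_{k\in\Z}\sum_{m\ge0}\frac{(K^m)_{kn}}{z-\lambda_k}
\end{equation}
and $K$ is given by \eqref{eq:K} and \eqref{eq:nu}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:riesz} shows that (a) implies (b).

Assume (c). By Proposition \ref{prop:pav}, $G$ is a Pavlov function. It has a zero in the interior of $J_n$, which can only be $\lambda_n$. So Lemma \ref{lem:iso} applies with $S=\Z$. Since $\{\lambda_n\}$ is complete interpolating and $|G'(\lambda_n)|^2\asymp w_n$, the map
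\[
 c\mapsto f_c(z):=\sum_k\frac{c_kG(z)}{z-\lambda_k}
\]
is an isomorphism of $\ell^2(\Z,w)$ onto $PW_\pi$. We have $Tf_c=Bc$. This gives (a), and the Neumann series for $B^{-1}$ gives \eqref{eq:dual}. Uniqueness follows from $\dim\cN(\mu)=1$.

Assume (b). By Lemma \ref{lem:null}, $\cN(\mu)$ contains a Pavlov function $G$. We put $w=w_G$ and $h=h_0$, so that $w(x)\asymp|G(x\pm ih)|^2$. Choose a zero $\lambda_n$ in the interior of each cell, and call all other zeros of $G$ \emph{extra}. We show in two steps that there are no extra zeros. The proof of Lemma \ref{lem:iso} then gives $d_n(\lambda_n)\gtrsim1$, so the zeros are separated, and (c) follows from Proposition \ref{prop:pav}.

\emph{Step 1: there are finitely many extra zeros.} There is $c>0$ such that each interval $[x,x+1]$ contains a point $x'$ with $|G|^2\ge cw(x)$ on the segment $x'+i[-h,h]$. Otherwise some limit of the functions $G(\cdot+x)/w(x)^{1/2}$ would have a zero on each of the segments $s+i[-h,h]$, $0\le s\le1$. This is impossible, since no such limit vanishes identically.

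Given $N>0$, we can therefore find a rectangle $\Gamma$ on which $|G(\zeta)|^2\gtrsim w(\Re\zeta)$. Its horizontal sides lie on $\Im z=\pm h$, and its vertical sides lie over $[-N-2,-N-1]$ and $[N+1,N+2]$. Let $Q$ be the monic polynomial whose zeros are those of $G$ in $|\Re z|\le N$. For a polynomial $p$ with $\deg p<\deg Q$, put $r=p/Q$ and $f=Gr\in PW_\pi$.

Let $R\ge2L+6$, and suppose that $\mu_n(f)=0$ whenever $|x_n|\le N+R$. For the other $n$ we have $\mu_n(f)=\mu_n(G\,(r-r(x_n)))$. Cauchy's formula for $r'$ in the exterior of $\Gamma$ and the Cauchy-Schwarz inequality give
\[
 |\mu_n(f)|^2\lesssim w(x_n)\sup_{J_n}|r'|^2\lesssim\frac{w(x_n)}R\int_\Gamma\frac{|f(\zeta)|^2\,|d\zeta|}{w(\Re\zeta)\jb{x_n-\Re\zeta}^2}.
\]
Summing over $n$ with the help of \eqref{eq:sum}, we obtain
\[
 A\|f\|^2\le\|Tf\|^2\lesssim R^{-1}\int_\Gamma|f|^2|d\zeta|\lesssim R^{-1}\|f\|^2,
\]
with constants independent of $N$ and $R$. Fix $R$ so large that this forces $f=0$. Counting dimensions gives $\deg Q\le\#\{n:|x_n|\le N+R\}$. The right side exceeds the number of cells contained in $[-N,N]$ by at most a constant independent of $N$. Step 1 follows.

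\emph{Step 2: there are none.} Suppose that there are $e\ge1$ extra zeros. Choose an integer $N$ such that they all lie in $x_{-N}<\Re z<x_{N+1}$, and put $S=\{n:|n|>N\}$. Now let $Q$ be the monic polynomial whose zeros are the extra zeros and the $\lambda_n$ with $|n|\le N$. Its degree is $2N+1+e$.

By \eqref{eq:bessel} and the frame inequality, the series $f_c=\sum_{k\in S}c_kG/(z-\lambda_k)$ converges in $PW_\pi$ for $c\in\ell^2(S,w)$. By Lemma \ref{lem:iso}, for each $p$ with $\deg p<\deg Q$ there is a unique $c\in\ell^2(S,w)$, depending linearly on $p$, such that
\[
 \mu_n(Gp/Q-f_c)=0,\qquad n\in S .
\]
The same equations for $|n|\le N$ impose only $2N+1$ linear conditions on $p$, so some $p\ne0$ satisfies them. Since $T$ is injective, $Gp/Q=f_c$. Now $f_c$ vanishes at all zeros of $Q$, with multiplicity, while $G/Q$ vanishes at none of them. Hence $Q$ divides $p$, which is impossible.
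\end{proof}

We call the points $\lambda_n$ the \emph{effective nodes} of $\mu$. To use Theorem \ref{thm:cells} as a test, one needs to find them without knowing whether $\mu$ is a Riesz basis. A complete interpolating sequence has $|I|+O(\log(2+|I|))$ points in every interval $I$ \cite[Section 4]{OS}. So by Theorem \ref{thm:cells}, a Riesz basis must satisfy
\begin{equation}\label{eq:reg}
 |x_{n+k}-x_n-k|\lesssim|k|^{1/2},\qquad n,k\in\Z .
\end{equation}
Assume \eqref{eq:reg}, and let $m_n$ be the midpoint of $J_n$. For $\Lambda=\{\lambda_k\}\in\prod_kJ_k$ put
\[
 G_\Lambda(z)=\lim_{N\to\infty}\prod_{|k|\le N}\frac{z-\lambda_k}{i-\lambda_k},\qquad
 \Pi_n^\Lambda(t)=\lim_{N\to\infty}\prod_{0<|k-n|\le N}\frac{t-\lambda_k}{m_n-\lambda_k}.
\]
In $\Pi_n^\Lambda$, the product of the two factors with $k=n\pm j$ is $1+O(j^{-3/2})$, uniformly in $n$, $\Lambda$ and $t\in J_n$. The product $G_\Lambda$ converges for the same reason. It is a constant multiple of the generating function of $\Lambda$, because the two truncations differ by $O(N^{1/2})$ factors of size $1+O(1/N)$. Treating the factors $k=n\pm1$ separately, we also get
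\begin{equation}\label{eq:Pi}
 d_n(t)^2\lesssim\Pi_n^\Lambda(t)\lesssim1,\qquad t\in J_n .
\end{equation}
Define a map $\Phi$ of $\prod_kJ_k$ into itself by
\[
 \Phi(\Lambda)_n:=\int t\,\Pi_n^\Lambda(t)\,d\mu_n(t)\Big/\int\Pi_n^\Lambda(t)\,d\mu_n(t).
\]

\begin{theorem}\label{thm:nodes}
Let $\mu$ be a non-overlapping system satisfying \eqref{eq:reg}. There is exactly one $\Lambda\in\prod_kJ_k$ such that $\mu_n(G_\Lambda)=0$ for all $n$. From any starting sequence in $\prod_kJ_k$, the iterates of $\Phi$ converge to $\Lambda$ coordinatewise. The system $\mu$ is a Riesz basis if and only if $\Lambda$ is a complete interpolating sequence.
\end{theorem}

\begin{proof}
On $J_n$ the function $G_\Lambda$ is a nonzero multiple of $(t-\lambda_n)\Pi_n^\Lambda(t)$. So the sequences in question are the fixed points of $\Phi$. The map $\Phi$ is continuous under coordinatewise convergence, since the products converge uniformly in $\Lambda$.

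It also preserves the coordinatewise order. Indeed, if $\lambda_k\le\lambda_k'$ and $k\neq n$, then $(t-\lambda'_k)/(t-\lambda_k)$ is positive and nondecreasing in the interior of $J_n$. Hence $\Lambda\le\Lambda'$ implies
\[
 (t-s)\big(\Pi_n^{\Lambda'}(t)\Pi_n^\Lambda(s)-\Pi_n^{\Lambda'}(s)\Pi_n^\Lambda(t)\big)\ge0,\qquad s,t\in J_n .
\]
Integration against $\mu_n\times\mu_n$ gives $\Phi(\Lambda)_n\le\Phi(\Lambda')_n$.

It follows that the iterates of $\{x_k\}$ increase to a fixed point $\Lambda^-$, that the iterates of $\{x_{k+1}\}$ decrease to a fixed point $\Lambda^+\ge\Lambda^-$, and that every other orbit lies between these two orbits. We show that $\Lambda^+=\Lambda^-$.

Let $\nu_n$ be the probability measure proportional to $\Pi_n^{\Lambda^-}\mu_n$. By \eqref{eq:Pi} and Jensen's inequality, $\{\nu_n\}$ is a non-overlapping system. Its barycenters are the $\lambda_n^-$. Define $K$ by \eqref{eq:K}, and $H$ by \eqref{eq:H} with $y_k=\lambda_k^+$. Then $G_{\Lambda^+}$ is a nonzero multiple of $G_{\Lambda^-}H$, so the left side of \eqref{eq:id} vanishes.

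For $y\ge1$ put $k_y(s)=|s|/(s^2+1)-|s|/(s^2+y^2)\ge0$. Since $\int_{-\infty}^0k_y=\log y$, we have
\[
 \log\frac{|H(iy)|}y\le\int_{E\cap(-\infty,0)}k_y-\log y=-\int_{(-\infty,0)\setminus E}k_y .
\]
The set $E$ omits an interval of length $\gtrsim1$ from each cell, so the right side tends to $-\infty$ as $y\to\infty$. Hence $\beta=0$ in \eqref{eq:herg}, and \eqref{eq:id} gives $v=Kv$. By Lemma \ref{lem:K},
\[
 v_n=(K^mv)_n\le\|K^m\|_*\sum_kv_k\jb{n-k}^{-2}\to0\qquad(m\to\infty).
\]
So $H$ is constant and $\Lambda^+=\Lambda^-$. The last assertion now follows from Theorem \ref{thm:cells}.
\end{proof}

In the setting of \cite{FK}, let $u_n$ be any probability densities supported in $[n-a,n+b]$ with $a+b<1$. The unit cells with the same midpoints as these intervals satisfy \eqref{eq:nd} and \eqref{eq:reg}. So the $\cP u_n$ form a Riesz basis of $PW_\pi$ exactly when the sequence given by Theorem \ref{thm:nodes} satisfies Pavlov's conditions.

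\section{Error estimation}\label{sec:err}

We end with the meaning of Theorem \ref{thm:frame} for stochastic processes; the argument is standard. Let $X$ be a wide sense stationary process with autocovariance $R_X(t)=\int_{-\pi}^\pi e^{it\xi}p(\xi)d\xi$, and let $\mu_n(X)$ be the mean square integral of $X$ against $\mu_n$. Let $\epsilon_n$ be measurement errors with mean zero and variance $\sigma^2>0$, uncorrelated with each other and with $X$.

\begin{corollary}
Let $\mu$ be a local system.
\begin{itemize}
\item[\textnormal{(a)}] Suppose that $\mu$ satisfies the criterion of Theorem \ref{thm:frame} and that $p$ is bounded. Let $A$ be a lower frame bound and $\{s_n\}$ the canonical dual frame. Then $X(t)=\sum_n\mu_n(X)s_n(t)$ in mean square, uniformly on compact sets, and
\[
 \mathbb E\Big|X(t)-\sum_n(\mu_n(X)+\epsilon_n)s_n(t)\Big|^2\le\sigma^2/A .
\]
\item[\textnormal{(b)}] Suppose that $\mu$ fails the criterion and that $R_X=\sinc$. Then for all $\sigma,\varepsilon>0$ the closed linear span of the process contains a variable $Y$ of variance $1$ such that every linear estimate of $Y$ from the data $\mu_n(X)+\epsilon_n$ has mean square error at least $1-\varepsilon$.
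\end{itemize}
\end{corollary}

\begin{proof}
The map $\sinc(\cdot-t)\mapsto X(t)$ extends to a linear operator $U$ on $PW_\pi$ with $\|U\|^2\le2\pi\|p\|_\infty$, and $U\cP\mu_n=\mu_n(X)$.

In case (a) we have $\sinc(\cdot-t)=\sum_ns_n(t)\cP\mu_n$. Hence, for a finite set $F$ of indices,
\[
 \mathbb E\Big|X(t)-\sum_{n\in F}\mu_n(X)s_n(t)\Big|^2\le2\pi\|p\|_\infty\|T\|^2\sum_{n\notin F}|s_n(t)|^2 .
\]
The function $\sum_n|s_n(t)|^2$ is continuous and at most $1/A$. Dini's theorem gives the first assertion, and the bound $1/A$ gives the second.

In case (b), $U$ is an isometry. For $\varphi\in PW_\pi$ with $\|\varphi\|=1$, put $Y=U\varphi$. The estimate $\sum_nc_n(\mu_n(X)+\epsilon_n)$ has mean square error
\[
 \Big\|\varphi-\sum_nc_n\cP\mu_n\Big\|^2+\sigma^2\|c\|^2\ge\big(1-\|c\|\,\|T\varphi\|\big)_+^2+\sigma^2\|c\|^2\ge\frac{\sigma^2}{\sigma^2+\|T\varphi\|^2}.
\]
By Theorem \ref{thm:frame}, $\|T\varphi\|$ can be made arbitrarily small.
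\end{proof}

\end{document}
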